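# The Skorokhod Variation Distance between Reach Flowpipes Is Uncomputable, with Approximation Threshold 2 under $L_\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability analysis encloses the behaviours of an uncertain dynamical system in a *reachpipe*, here a polytope that varies piecewise linearly with time. The best conformance bound that follows from two reachpipes alone is their *variation distance*. This is the supremum of the Skorokhod distance between a continuous trace inside the first pipe and a continuous trace inside the second. Majumdar and Prabhu gave upper and lower bounds on this quantity.

We prove that it is uncomputable, and we find its exact approximation threshold for the $L_\infty$ norm. Under that norm it is undecidable whether the distance is 1 or 2, even for pipes of axis-parallel boxes in $\mathbb R^6$. Conversely, for polytopes in any dimension under $L_1$, $L_2$ or $L_\infty$, we give an algorithm, though not an efficient one, that approximates the distance within $2+\varepsilon$. Uncomputability persists, with a smaller gap, for every norm in sufficiently high dimension. If traces obey a speed limit written in binary, approximation below factor 2 is still NEXP-hard under $L_\infty$.

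## 1. Introduction

Quantitative conformance measures how far the behaviours of one dynamical system can be from those of another [1, 6]. For two individual traces, the Skorokhod metric accounts for errors in both value and timing, and it is computable in polynomial time for polygonal traces [10]. A system with noise or an uncertain initial state has infinitely many traces. What is usually known about them is an enclosing reachpipe $R$, obtained by interpolating polytopes computed at sample times.

Let $\mathsf{Fp}(R)$ be the set of continuous traces $f$ with $f(t)\in R(t)$ for all $t$. Majumdar and Prabhu [11] proposed to compare two systems through
$$
V(R_1,R_2)=\sup_{f\in \mathsf{Fp}(R_1),\ g\in \mathsf{Fp}(R_2)}\mathcal D_S(f,g),
$$
where $\mathcal D_S$ is the Skorokhod metric. This is the least bound that is valid for all pairs of systems enclosed by the two pipes. They bound $V$ from above by requiring one retiming to serve all pairs of traces, and from below by the distance of a closest pair. Their work leaves open whether $V$ can be computed, and how closely an algorithm can approach it.

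A related problem has been studied for uncertain polygonal curves, in which one vertex is chosen from each of finitely many regions. Maximizing the Fréchet distance over these choices is NP-hard [4], even on the line [5]. There the input bounds the number of vertices, so exhaustive search approximates the optimum to any precision. A trace in a reachpipe may instead make arbitrarily many excursions between two samples.

We show that under the $L_\infty$ norm, in every dimension $d\ge6$, **every approximation factor above 2 is achieved by an algorithm, and no factor below 2 is achieved by any algorithm, whatever its running time.** The best possible additive error is likewise half the width of the thinner pipe.

First, we give the algorithm. We discretize the pipes and introduce an asymmetric matching cost. It applies the worst-case set comparison of [11] to only one pipe, and only when the trace in that pipe advances. For this cost it suffices to consider loop-free traces in that pipe, so the worst case is computable. To compare the cost with $V$, we average a given trace with one that sweeps rapidly through the reach set. The averaging loses half the width of the pipe, which is at most $V$.

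Second, we prove the matching lower bound. Two points of a cube $[-1,1]^d$ are within distance 1 if no coordinate has opposite signs. We build two pipes in which any pair of traces can be matched without opposite signs, unless the pair describes a halting computation. A correct description has distance 2.

Accepting exactly the faulty descriptions is the classical method for proving universality undecidable, for example for two-tape automata [9]. Letting a matching choose among several tests is also familiar from Fréchet lower bounds [3, 4]. The difficulty here is that a retiming has no control states. Moreover, the reach sets are convex, so a trace can reverse direction or blend the symbols it is meant to write.

**Outline of the Paper.** Section 2 recalls trace metrics and reachpipes. Section 3 presents the approximation algorithm. Section 4 encodes computations in box-reachpipes. Section 5 combines the two results and treats other norms and speed limits. Two proofs are deferred to the Appendix.

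## 2. Preliminaries: Trace Metrics & Reachpipes

### 2.1 The Skorokhod and Fréchet Metrics

A *trace* is a continuous map from a compact time interval of positive length to $\mathbb R^d$. A *retiming* is an increasing continuous bijection between two such intervals. Fix a norm on $\mathbb R^d$.

**Definition 1 (Skorokhod Metric).** For traces $f$ on $I$ and $g$ on $I'$,
$$
\mathcal D_S(f,g)=\inf_{r}\ \max_{t\in I}\ \max\big(|r(t)-t|,\ \|f(t)-g(r(t))\|\big),
$$
where $r$ ranges over the retimings from $I$ to $I'$. ∎

A *coupling* of two curves on intervals $I,I'$, possibly single points, is a continuous path in $I\times I'$. It joins the pair of left endpoints to the pair of right endpoints and is non-decreasing in both coordinates. Its cost is the largest distance between coupled points. The *Fréchet distance* $\mathcal D_F$ is the infimum of these costs [2]. On intervals of positive length, couplings can be approximated uniformly by graphs of retimings, so both give the same infimum.

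Put $C_f(t)=(f(t),t)$, and give $\mathbb R^d\times\mathbb R$ the norm $\max(\|x\|,|t|)$. Then $\mathcal D_S(f,g)=\mathcal D_F(C_f,C_g)$ [10].

### 2.2 Reachpipes and the Variation Distance

**Definition 2 (Polygonal Polytope-Reachpipe [11]).** A PPR $R$ is given by rational times $t_0<\dots<t_k$, with $k\ge1$, and nonempty rational polytopes $R(t_j)\subseteq\mathbb R^d$, its *samples*. On each *step* $[t_j,t_{j+1}]$ it is completed by
$$
R\big((1-\lambda)t_j+\lambda t_{j+1}\big)=\{(1-\lambda)x+\lambda y : x\in R(t_j),\ y\in R(t_{j+1})\},\qquad 0\le\lambda\le1 .
$$
It is a *box-PPR* if all samples are axis-parallel boxes, possibly degenerate. Its *width* is $\operatorname{wd}(R)=\max_t\operatorname{diam}R(t)$. ∎

Over each step the graph $\{(x,t):x\in R(t)\}$ is convex. Every point of the graph lies on a trace in $\mathsf{Fp}(R)$.

We write $V$ for $V(R_1,R_2)$. An algorithm *approximates $V$ within $\alpha$* if it always halts and returns a rational $\beta$ with $V\le\beta\le\alpha V$.

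## 3. Approximating the Variation Distance

In this section the norm is $L_1$, $L_2$ or $L_\infty$. We use only the norm axioms and the fact that distances between rational points can be computed and compared.

### 3.1 Discretizing Reachpipes

Fix a rational $\eta>0$. For a PPR $R$, compute a rational grid $\tau_0<\dots<\tau_N$ of its time domain that contains the sample times. Make it so fine that, for $t,t'$ in the same cell, $|t-t'|\le\eta$ and the Hausdorff distance between $R(t)$ and $R(t')$ is at most $\eta$.

Call $R(\tau_k)\times\{\tau_k\}$ the $k$-th *slice*. In each slice compute a finite $\eta$-dense set of rational points, its *net*.

A *chain* is a sequence $y_0,\dots,y_m$ of points of the slices such that:

- $y_0$ lies in slice $0$;
- the slice index increases by $0$ or $1$ from each point to the next;
- $y_m$ is the only point in slice $N$.

We identify a chain with the polygonal curve through its points, parameterized by $[0,m]$. A *walk* is a chain of net points whose edges have length at most $5\eta$.

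**Lemma 1.** (a) For every $f\in\mathsf{Fp}(R)$ there is a walk $p$ with $\mathcal D_F(C_f,p)\le3\eta$.

(b) For every chain $y$ there is $f\in\mathsf{Fp}(R)$ with $\mathcal D_F(C_f,y)\le\eta$.

*Proof.* (a) Refine the grid to times $s_0<\dots<s_m$ such that $C_f$ varies by at most $\eta$ on each $[s_i,s_{i+1}]$. Let $\tau_k$ be the last grid time not exceeding $s_i$. Then $C_f(s_i)$ is within $2\eta$ of a point $p_i$ of the $k$-th net. These points form a walk. On $[s_i,s_{i+1}]$ the curve $C_f$ is within $3\eta$ of both $p_i$ and $p_{i+1}$, and hence of every point between them.

(b) Give the points in slice $k<N$ strictly increasing times in $[\tau_k,\tau_{k+1})$, beginning with $\tau_k$. Give $y_m$ the time $\tau_N$. Move each point by at most $\eta$ to a point of the graph of $R$ at its assigned time. Consecutive points now lie over a common cell, so by convexity their linear interpolation is a trace in $\mathsf{Fp}(R)$. ∎

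Set $\delta=V+3\eta$. Let $p$ be a walk of $R_1$ with $m$ edges, and let $y$ be any chain of $R_2$. Lemma 1(b) gives $\mathcal D_F(p,y)\le V+2\eta$, so some retiming matches $p$ and $y$ at cost at most $\delta$. Since $p$ has only $m-1$ interior vertices, this retiming has the following property.

> (P) Among any $m$ nondegenerate parameter intervals of $y$ with disjoint interiors, one is matched into a single edge of $p$.

**Lemma 2.** $\operatorname{wd}(R_1)\le 2V$ and $\operatorname{wd}(R_2)\le2V$.

*Proof.* Take a walk $p$ of $R_1$ with $m$ edges. Let $b,b'$ lie in one slice of $R_2$ other than the last, and take a chain that makes $m$ round trips between them. By (P), $\|b-b'\|\le2\delta+5\eta$. Every $R_2(t)$ is within Hausdorff distance $\eta$ of the polytope of such a slice. Hence $\operatorname{wd}(R_2)\le2V+13\eta$. Let $\eta\to0$. The other inequality is symmetric. ∎

### 3.2 An Asymmetric Matching Cost

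Let $p=(p_0,\dots,p_m)$ be a walk of $R_1$ and $q=(q_0,\dots,q_n)$ a walk of $R_2$. Let $B(q_j)$ be the net containing $q_j$.

**Definition 3 (Schedules).** A *schedule* is a sequence of integers $0=i_0\le i_1\le\dots\le i_{n+1}=m$. Its cost is the maximum of

1. $\|p_i-q_j\|$, for $0\le j\le n$ and $i_j\le i\le i_{j+1}$;
2. $\|p_{i_{j+1}}-b\|$, for $0\le j<n$ and $b\in B(q_j)$.

Let $w(p,q)$ be the least cost of a schedule, and let $W=\max_{p,q}w(p,q)$. ∎

The first kind of term is that of a discrete Fréchet matching [8]. The second says that $q$ may advance only when the current point of $p$ is close to the entire current net of $q$. The maximum $W$ exists because every cost is one of the finitely many distances between net points.

**Lemma 3.** $W$ is computable.

*Proof.* Suppose that $q_j=q_{j'}$ with $j<j'$. Then $j'<n$, and $q_j,\dots,q_{j'}$ all lie in one net $B$. Deleting $q_{j+1},\dots,q_{j'}$ gives a walk $q'$.

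Take an optimal schedule for $(p,q')$. It leaves $q_j$ at a point $p_i$ that is within $w(p,q')$ of all of $B$. We can therefore reinsert the deleted points, matching each with $p_i$ alone, without increasing the cost. Thus $w(p,q)\le w(p,q')$. It suffices to consider walks $q$ without repeated points, and there are finitely many of these.

Fix such a $q$ and a candidate cost $\vartheta$. A schedule of cost at most $\vartheta$ is a monotone path of unit steps from $(0,0)$ to $(m,n)$ subject to two conditions. It visits $(i,j)$ only if $\|p_i-q_j\|\le\vartheta$. It steps from $(i,j)$ to $(i,j+1)$ only if all of $B(q_j)$ is within $\vartheta$ of $p_i$.

Let $X_i$ be the set of $j$ for which $(i,j)$ can be reached in this way. Then $X_0$ is determined by $p_0$, and $X_{i+1}$ by $X_i$ and $p_{i+1}$. Also, $w(p,q)>\vartheta$ exactly when $n\notin X_m$. Whether some walk $p$ has $w(p,q)>\vartheta$ is therefore a reachability question in a finite graph on the pairs (net point, subset of $\{0,\dots,n\}$). Trying all $q$ and all $\vartheta$ determines $W$. ∎

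**Lemma 4.** With $D=\operatorname{wd}(R_2)$,
$$
V-6\eta\ \le\ W\ \le\ V+D/2+13\eta .
$$

*Proof.* A schedule yields a coupling of $p$ and $q$ in which one curve moves at a time. By convexity of the norm, $\mathcal D_F(p,q)\le w(p,q)$. Lemma 1(a) now gives the first inequality.

For the second, fix $p$ and $q$. A *sweep at $q_j$* is the closed polygonal curve that goes from $q_j$ to the midpoint $(q_j+b)/2$ and back, for each $b\in B(q_j)$ in turn. It stays in the slice of $q_j$ and within $D/2$ of $q_j$. Form a chain $y$ from $q$ by inserting $m$ sweeps at every $q_j$ with $j<n$. Match $p$ and $y$ by a retiming of cost at most $\delta$.

For each $j<n$, use (P) to select a sweep at $q_j$ that is matched into one edge of $p$. Let $\sigma_{j+1}$ be the parameter of $p$ matched with the start of that sweep. Put $\sigma_0=0$, $\sigma_{n+1}=m$ and $i_j=\lfloor\sigma_j\rfloor$. The $i_j$ form a schedule, and the selected sweep at $q_j$ is matched into the edge that begins at $p_{i_{j+1}}$.

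For $b\in B(q_j)$ we thus have
$$
\|p_{i_{j+1}}-b\|\le\Big\|p_{i_{j+1}}-\frac{q_j+b}2\Big\|+\frac D2\le\delta+5\eta+\frac D2 .
$$

Now let $i_j\le i\le i_{j+1}$ and put $\sigma=\max(i,\sigma_j)$. Then $\sigma\in[\sigma_j,\sigma_{j+1}]$ and $\|p_i-p(\sigma)\|\le5\eta$. The point of $y$ matched with $p(\sigma)$ lies on a sweep at $q_{j-1}$, on the edge $q_{j-1}q_j$, or on a sweep at $q_j$. It is therefore within $D/2+5\eta$ of $q_j$, and so
$$
\|p_i-q_j\|\le\delta+D/2+10\eta .
$$
Both bounds are at most $V+D/2+13\eta$. ∎

**Theorem 1.** Let the norm be $L_1$, $L_2$ or $L_\infty$. Given two PPRs in any dimension and a rational $\varepsilon>0$, one can compute a rational $\beta$ with
$$
V\le\beta\le V+\tfrac12\min\big(\operatorname{wd}(R_1),\operatorname{wd}(R_2)\big)+\varepsilon .
$$
One can also approximate $V$ within $2+\varepsilon$.

*Proof.* The width of a PPR is attained between two vertices of a sample, so we can order the pipes to make $R_2$ the thinner one. Take $\eta=\varepsilon/20$ and return a rational in $[W+6\eta,W+7\eta]$. Lemmas 3 and 4 give the first claim.

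For the second claim, note that $V=0$ exactly when both pipes consist of one and the same trace. This is decidable, and in that case we return 0.

Otherwise run the first algorithm with errors $\varepsilon'=1,\frac12,\frac14,\dots$, and stop when $\varepsilon'\le\varepsilon(\beta-\varepsilon')/2$. This happens eventually, since $\beta\ge V>0$. Lemma 2 gives $\beta-\varepsilon'\le2V$. At termination, therefore, $\varepsilon'\le\varepsilon V$ and $\beta\le(2+\varepsilon)V$. ∎

## 4. Undecidability for Box-Reachpipes

In this section the norm is $L_\infty$. Two vectors $v,v'$ *agree* if $v_kv'_k\ge0$ for every coordinate $k$. Agreeing points of $[-1,1]^d$ are within distance 1. A coupling is *agreeing* if all the pairs of points it couples agree.

### 4.1 The Delay Problem

Let $\Sigma=\{0,1\}^2$. We write the letters of a word $u=u_0\cdots u_n$ as $u_p=(a_p,b_p)$.

**Definition 4 (Delay Problem).** An instance consists of a word $\pi$ beginning with $(0,1)$, a word $\pi'$ ending with $(0,1)$, and a finite set $\mathsf{Forb}$ of nonempty words. A *solution* is a word $u_0\cdots u_n\in\pi\Sigma^*\pi'$ with no factor (contiguous subword) in $\mathsf{Forb}$, together with an integer $\ell\ge0$, such that for all $p$,
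$$
a_p=1\quad\Longrightarrow\quad p+\ell<n\ \text{ and }\ b_{p+\ell}=1 .\tag{1}
$$

The delay $\ell$ will link consecutive rows of a computation table. The next lemma is proved in the Appendix.

**Lemma 5.** From a deterministic Turing machine $M$ one can construct, in polynomial time, an instance that has a solution if and only if $M$ halts on some input. If $M$ halts on some input within $T\ge1$ steps, there is a solution with $\ell\le n\le\operatorname{poly}(|M|)\,T^2$.

### 4.2 Clocks

A trace will count letters by winding around the origin of a plane. Let $\kappa:\mathbb R\to\partial[-1,1]^2$ traverse the boundary of the square counterclockwise at constant speed, with period 4 and $\kappa(0)=e:=(1,0)$. For each integer $k$, the point $\kappa(k)$ is the midpoint of a side and $\kappa(k+\frac12)$ is a corner. Also $\kappa(\theta+2)=-\kappa(\theta)$.

A planar curve $x$ that avoids the origin can be written as $x=\|x\|\,\kappa(\theta)$. The continuous *angle* $\theta$ is unique up to a multiple of 4. Call a curve *orderly* if it avoids the origin and there is no integer $k$ such that its angle takes the value $k+1$ and later the value $k$.

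For $k=0,1,2,3$, define the *reversal probe* $S_k$ as the following planar curve. It goes straight from the origin to $\kappa(k+\frac32)$, follows $\kappa$ backwards to $\kappa(k-\frac12)$, and returns straight to the origin.

**Lemma 6.** (a) Two orderly curves whose angles start at the same integer and end at the same integer have an agreeing coupling.

(b) If a planar curve is not orderly, then some subcurve of it, possibly a single point, has an agreeing coupling with some $S_k$.

*Proof.* A point of integer angle $k$ agrees with every point whose angle is in $[k-1,k+1]$. Any two points with angles in $[k,k+1]$ agree.

(a) Cut each curve at its first and last visits to each integer angle from the initial angle to the final one. Because the curve is orderly, the pieces alternate between two kinds:

- A piece of the first kind starts and ends at angle $k$, and its angle stays in $(k-1,k+1)$. It may be a single point.
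- A piece of the second kind goes from angle $k$ to angle $k+1$ within $[k,k+1]$.

Couple corresponding pieces by traversing one while the other waits at its start, and then traversing the other. In both cases all coupled points agree.

(b) If the curve meets the origin, it waits there during the whole probe. Otherwise some subcurve goes from angle $k+1$ to angle $k$ within $[k,k+1]$, and we may assume $0\le k\le3$. The curve waits at the start of this subcurve while $S_k$ advances to $\kappa(k+\frac12)$. The probe waits there while the subcurve is traversed. The curve then waits at angle $k$ while the probe finishes. ∎

**Lemma 7.** Let $\theta,\theta'$ be continuous functions on an interval, with $\|\kappa(\theta)-\kappa(\theta')\|<2$ throughout.

(a) There is an integer $p$ such that $|\theta-\theta'-4p|<2$ throughout.

(b) If $\theta$ is non-decreasing, then $\theta'$ does not go from $k+\frac32$ to $k-\frac12$ for any integer $k$.

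*Proof.* Antipodal points have distance 2, so $\theta-\theta'$ is never congruent to 2 modulo 4. Continuity gives (a).

When $\kappa(\theta')$ is a corner, $\kappa(\theta)$ must avoid both sides that do not contain this corner. Hence $|\theta-\theta'-4p|<1$ at such a time. In the situation excluded by (b), this would hold at two times between which $\theta-\theta'$ increases by at least 2, which is impossible. ∎

### 4.3 Constructing the Reachpipes

Fix an instance $(\pi,\pi',\mathsf{Forb})$. Write points of $\mathbb R^6$ as $[x\mid z\mid c]$ with $x,z,c\in\mathbb R^2$, and call $x$ the *clock*. Define
$$
\mathsf{in}=(0,-1),\qquad \mathsf{shut}=(-1,-1),\qquad \mathsf{out}=(-1,0),\qquad \mathsf{code}(a,b)=(2a-1,\,1-2b).
$$
Note that $\mathsf{code}(0,1)=\mathsf{shut}$.

**Writing a Word.** The *writing* of $u_0\cdots u_n$ is the following polygonal curve, with $c=0$. The clock is $\kappa(\theta)$, where $\theta$ advances from $0$ to $4n$. Whenever $|\theta-4p|<2$, we have $z=\mathsf{code}(u_p)$. At $\theta=4p+2$ the clock pauses at $-e$ while $z$ moves along one edge to $\mathsf{code}(u_{p+1})$.

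**Word Probes.** For $w=w_0\cdots w_h$, the *word probe* $T_w$ is a curve in the coordinates $(x,z)$. It starts at the origin, and $x$ moves straight to $e$. It then makes $h+1$ *pulses*. In pulse $i$, for $0\le i\le h$, the clock stays at $e$ while $z$ moves from $0$ to $\mathsf{code}(w_i)$ and back. Between consecutive pulses the clock makes one forward turn along $\kappa$, with $z=0$. Finally $x$ returns straight to $0$.

**Banks.** A probe can be guarded by two further coordinates, called the *gate*. The *slot* of a probe consists of three motions:

1. With the probe coordinates at 0, the gate moves from $\mathsf{in}$ to $\mathsf{shut}$.
2. With the gate at $\mathsf{shut}$, the probe is traversed.
3. With the probe coordinates at 0, the gate moves to $\mathsf{out}$ and back to $\mathsf{shut}$.

A *bank* is a sequence of slots, joined by edges on which the gate moves from $\mathsf{shut}$ to $\mathsf{in}$. The first gate coordinate exceeds $-1$ only on edges incident with $\mathsf{in}$. The second exceeds $-1$ only on edges incident with $\mathsf{out}$. Thus every bank has the following property.

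> (G) If the first gate coordinate exceeds $-1$ at some time, then a whole probe follows, and the second gate coordinate equals $-1$ from that time until the end of that probe.

**The Two Pipes.** The table lists the samples of each pipe in order. They are placed at equally spaced times in $[0,1]$. A polygonal curve contributes its vertices as one-point samples.

| Part | $R_1$ | $R_2$ |
|---|---|---|
| 1 | $[0\mid0\mid(-1,0)]$, then $[0\mid\mathsf{in}\mid(-1,0)]$ | the bank of $S_0,\dots,S_3$ (with $z=0$) and all $T_w$, $w\in\mathsf{Forb}$, with gate $c$ |
| 2 | the bank of $S_0,\dots,S_3$, with gate $z$ and with $c=0$ | $[0\mid0\mid\mathsf{in}]$ |
| 3 | $O_1=[e\mid\mathsf{shut}\mid(1,0)]$ | $O_2=[e\mid(1,0)\mid(1,-1)]$ |
| 4 | the data section | the ruler |
| 5 | $E_1=[e\mid\mathsf{shut}\mid(0,1)]$ | $E_2=[e\mid(0,1)\mid0]$ |
| 6 | the origin | the origin |

The *data section* is the writing of $\pi\pi'$ with one change. Consider the edge on which $z$ passes from the last letter of $\pi$ to the first letter of $\pi'$. Between its endpoints we insert two samples equal to $[-1,1]^4\times\{0\}^2$. The three resulting steps are the *free part*. The data section begins and ends at $[e\mid\mathsf{shut}\mid0]$.

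The *ruler* has four samples: the point $[e\mid0\mid0]$, the box $[-1,1]^2\times\{0\}^4$ twice, and $[e\mid0\mid0]$ again.

Both pipes are box-PPRs of width 2. All corners of their samples lie in $\{-1,0,1\}^6$. In the intended traces, the data section holds $u$ and the ruler makes $\ell$ turns.

### 4.4 Instances without a Solution

**Proposition 1.** If some $f\in\mathsf{Fp}(R_1)$ and $g\in\mathsf{Fp}(R_2)$ have no agreeing coupling, then the instance has a solution.

*Proof.* Call $(s,t)$ *reachable* if $f|_{[0,s]}$ and $g|_{[0,t]}$ have an agreeing coupling. Both traces end at the origin, which agrees with everything. By hypothesis, therefore, no pair $(1,t)$ or $(s,1)$ is reachable.

An *entrance* is a time at which $g$ is at one of the samples $[0\mid0\mid\mathsf{in}]$. Each slot of $R_2$ begins with an entrance, and the last entrance is part 2.

The pair $(s,t)$ is reachable whenever $t$ is an entrance and $s$ is no later than the end of the data section. Indeed, $g$ has $c_1\le0$ up to time $t$, so it can advance while $f$ waits at its initial point. Then $f$ can advance to time $s$, since it has $c_2=0$ up to that time.

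**(1) No probe of $R_2$ has an agreeing coupling, in the coordinates $(x,z)$, with a subcurve of $f$ in the data section.**

Suppose one does. Bring $g$ to the entrance of that slot and $f$ to the start of the subcurve. Since $f$ has $c=0$ there, the gate can move to $\mathsf{shut}$, the coupling can be followed, and the gate can move to $\mathsf{out}$. Now $g$ waits at $[0\mid0\mid\mathsf{out}]$. The rest of $f$ has $c_1=0$, so $f$ can finish. This is a contradiction.

By Lemma 6(b), the clock of $f$ is therefore orderly on the data section.

**(2) The clock of $g$ is orderly on the ruler.**

Otherwise Lemma 6(b) couples a subcurve of this clock with some $S_k$. Bring $g$ to its last entrance, and bring $f$ to the start $[0\mid\mathsf{in}\mid0]$ of the slot of $S_k$.

From there to the end of the ruler, $g$ has $z_2=0$, so it can advance to the subcurve. On the ruler $g$ has $z=0$. Hence $f$ can shut its gate, follow the coupling, and move to $[0\mid\mathsf{out}\mid0]$. The rest of $g$ has $z_1=0$, so $g$ can finish. This is a contradiction.

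**(3) Decoding the traces.**

The angle of $g$ on the ruler goes from $0$ to $4\ell$ for some integer $\ell\ge0$. The angle of $f$ on the data section goes from $0$ to $4n$ for some integer $n$.

The trace $f$ enters the free part at angle $4|\pi|-2$ and leaves it at angle $4(n-|\pi'|)+2$. Since its clock is orderly, $n+1\ge|\pi|+|\pi'|$.

For $0\le p\le n$, choose a time $s_p$ at which the angle of $f$ is $4p$. For the first $|\pi|$ and the last $|\pi'|$ indices, choose it in the fixed writing of $\pi$ or $\pi'$. These times are increasing, and $s_n$ is the end of the data section.

Let $u_p$ be any letter whose code agrees with the $z$-part of $f(s_p)$. Then $u=u_0\cdots u_n$ lies in $\pi\Sigma^*\pi'$.

Suppose that $u_p\cdots u_{p+h}=w\in\mathsf{Forb}$. Couple $f|_{[s_p,s_{p+h}]}$ with $T_w$ as follows. The trace waits at $s_{p+i}$ during pulse $i$, and at its endpoints during the first and last edges of the probe. The turns are coupled by Lemma 6(a). This coupling is agreeing, which contradicts step (1). So $u$ has no forbidden factor.

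**(4) The pair $(u,\ell)$ satisfies the delay condition.**

Let $a_p=1$. Bring $f$ to $s_p$ and $g$ to its last entrance. At $s_p$ the clock of $f$ is a positive multiple of $e$, and $f$ has $z_1\ge0$ and $c=0$. So $g$ can pass through $O_2$ to the start of the ruler.

Put $h=\min(\ell,n-p)$. By Lemma 6(a), we can advance $f$ to $s_{p+h}$ and $g$ to a time of angle $4h$. If $h=\ell$, we take this time to be the end of the ruler. Only the clocks matter here, since $g$ has $z=c=0$.

If $p+\ell\ge n$, then $f$ is now at $s_n$. It can finish through $E_1$ while $g$ waits.

If $p+\ell<n$ and $b_{p+\ell}=0$, then $f$ now has $z_2\ge0$. So $g$ can finish through $E_2$ while $f$ waits.

Both outcomes are contradictions. Hence $p+\ell<n$ and $b_{p+\ell}=1$. ∎

### 4.5 Instances with a Solution

Let $(u,\ell)$ be a solution, with $u=u_0\cdots u_n$. We define *canonical traces* $f\in\mathsf{Fp}(R_1)$ and $g\in\mathsf{Fp}(R_2)$.

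On the data section, $f$ follows the writing of $u$. On the ruler, $g$ makes $\ell$ forward turns along $\kappa$. Each trace is constant on the two steps where its pipe grows from a point to a box or shrinks back. It performs its additional motion on the step where the box is stationary. Both traces are polygonal, with vertices in $\{-1,0,1\}^6$.

**Proposition 2.** For every retiming $r$ there is a time $s$ with $\|f(s)-g(r(s))\|=2$.

*Proof.* Suppose that all matched points have distance less than 2. Then a coordinate equal to $1$ is never matched with a coordinate equal to $-1$.

Let $s_O,s_E$ be the sample times of $O_1,E_1$. On $[s_O,s_E]$ the clock of $f$ is $\kappa(\theta)$, where $\theta$ is non-decreasing from $0$ to $4n$, and
$$
z=\mathsf{code}(u_p)\quad\text{whenever }|\theta-4p|<2 .\tag{2}
$$
Let $t_O,t_E$ be the sample times of $O_2,E_2$. On $[t_O,t_E]$ the clock of $g$ is $\kappa(\theta')$, where $\theta'$ is non-decreasing from $0$ to $4\ell$.

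Put $s'=r^{-1}(t_O)$ and $s''=r^{-1}(t_E)$. At $s'$ the trace $f$ has $z_1>-1$ and $c_1>-1$. At $s''$ it has $z_2>-1$. There are three cases.

**Case 1: $s'<s_O$.** The time $s'$ is not on the first edge of $f$, where $c_1=-1$. It is not on the edge leading to $O_1$, where $z_1=-1$. So it lies in the bank of $R_1$, or on the edge entering that bank, where $z=\mathsf{in}$.

By (G), $z_2=-1$ from $s'$ until a whole reversal probe has been traversed. This probe therefore lies in $[s',s'']$. It is matched with a part of $g$ whose angle is non-decreasing, contrary to Lemma 7(b).

**Case 2: $s'\ge s_E$.** Now $r(s_O)<r(s_E)\le t_O$. The trace $g$ has $c_1>-1$ at $r(s_O)$ and $c_2>-1$ at $r(s_E)$. From the end of its bank until $t_O$ it has $c_2=-1$, so both times lie in the bank. By (G), a whole probe is matched with a part of $f|_{[s_O,s_E]}$.

Lemma 7(b) rules out a reversal probe. So it is a probe $T_w$ with $w\in\mathsf{Forb}$. Normalize its angle to be $4i$ at pulse $i$. By Lemma 7(a), there is an integer $p$ such that $|\theta-4(p+i)|<2$ during pulse $i$, for every $i$. In particular $0\le p+i\le n$.

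By (2), the tip $\mathsf{code}(w_i)$ of that pulse is matched with $\mathsf{code}(u_{p+i})$. Distinct codes have distance 2, so $w_i=u_{p+i}$ for all $i$. Thus $u$ has a forbidden factor, a contradiction.

**Case 3: $s_O\le s'<s_E$.** Apply Lemma 7(a) on $[s',\min(s'',s_E)]$. It gives an integer $p$ with
$$
|\theta(s)-\theta'(r(s))-4p|<2
$$
throughout this interval. At $s'$ we have $\theta'=0$. Hence $0\le p\le n$, and $f$ has $z=\mathsf{code}(u_p)$ there. Since $z_1>-1$, we get $a_p=1$. By (1), $p+\ell<n$ and $b_{p+\ell}=1$.

On the interval we have $\theta<4(p+\ell)+2<4n$. The interval therefore does not contain $s_E$, and it ends at $s''$. There $\theta'=4\ell$, so $f$ has $z=\mathsf{code}(u_{p+\ell})$. The second coordinate of this code is $-1$, a contradiction. ∎

**Theorem 2.** From a deterministic Turing machine $M$ one can construct, in polynomial time, two box-PPRs of width 2 in $[-1,1]^6$ over the time interval $[0,1]$, such that under $L_\infty$
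$$
V(R_1,R_2)=\begin{cases}2&\text{if $M$ halts on some input,}\\ 1&\text{otherwise.}\end{cases}
$$

*Proof.* Apply the construction to the instance from Lemma 5. On $[0,1]$ every timing discrepancy is at most 1, so $V\le2$. If the instance has a solution, Proposition 2 gives $V=2$. Otherwise Proposition 1 gives an agreeing coupling for every pair of traces, so $V\le1$. Lemma 2 gives $V\ge1$. ∎

## 5. Optimal Variation Distance Bounds

It is undecidable whether a Turing machine halts on some input. Theorems 1 and 2 therefore combine into the main result.

**Theorem 3 (Approximation Threshold).** Fix $d\ge6$ and the $L_\infty$ norm on $\mathbb R^d$.

1. The variation distance of PPRs can be approximated within every factor $\alpha>2$. It cannot be approximated within any factor $\alpha<2$.
2. Fix $\gamma\ge0$. There is an algorithm that, given two PPRs and a rational $\varepsilon>0$, returns $\beta$ with
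$$
V\le\beta\le V+\gamma\min\big(\operatorname{wd}(R_1),\operatorname{wd}(R_2)\big)+\varepsilon
$$
if and only if $\gamma\ge\frac12$.

Both impossibility statements hold already for box-PPRs.

*Proof.* Theorem 1 supplies the algorithms. For the converse, pad the pipes of Theorem 2 with zero coordinates. Suppose an algorithm achieved $\alpha<2$, or achieved $\gamma<\frac12$ and were run with $\varepsilon<1-2\gamma$. On these pipes it would return $\beta<2$ exactly when $M$ halts on no input. ∎

**Other Norms.** Uncomputability does not depend on the flat faces of the cube. The next theorem covers $L_1$ and $L_2$ in particular. Its proof is in the Appendix.

**Theorem 4.** There are absolute constants $d_0$ and $\alpha_0>1$ with the following property. For every $d\ge d_0$ and every norm on $\mathbb R^d$, no algorithm approximates the variation distance of PPRs within a factor below $\alpha_0$.

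**Using Speed Limits.** The set $\mathsf{Fp}(R)$ contains arbitrarily fast traces, and one might hope to make the problem tractable by excluding them. Let $V_\Lambda$ be the supremum of $\mathcal D_S(f,g)$ over the $\Lambda$-Lipschitz traces of the two pipes. Under $L_\infty$, these are the trajectories of the integrator $\dot x\in[-\Lambda,\Lambda]^d$ that stay in the pipe.

**Corollary 1.** For box-PPRs in $\mathbb R^6$ under $L_\infty$, with $\Lambda$ given in binary, it is NEXP-hard to distinguish $V_\Lambda=2$ from $V_\Lambda\le1$.

*Proof.* Fix a language in NEXP. Given a word, construct in polynomial time a machine $M$ that treats its own input as a certificate for that word. It halts if the certificate is valid and loops otherwise. If the word is in the language, $M$ halts on some input within $T$ steps, where $T$ is a known bound with polynomially many bits. Otherwise $M$ halts on no input.

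Apply Theorem 2. In the first case, Lemma 5 gives canonical traces with $\operatorname{poly}(|M|)\,T^2$ edges. Space their additional vertices equally over the stationary step. The traces are then $\Lambda$-Lipschitz for an explicit $\Lambda=\operatorname{poly}(|M|)\,T^2$, and so $V_\Lambda=2$.

We also take $\Lambda$ to be at least twice the number of steps of each pipe, so that both pipes always contain $\Lambda$-Lipschitz traces. In the second case, $V_\Lambda\le V=1$. ∎

## 6. Conclusions

The tightest conformance bound implied by two reachpipes is not computable. Under $L_\infty$ in dimension at least six, the unavoidable loss is a factor of 2, or additively half the width of the thinner pipe. An algorithm comes arbitrarily close to both limits. In this setting, no refinement of the bounds in [11] can close the gap between them in general.

We have not determined the exact thresholds for $L_1$ and $L_2$, which lie between $\alpha_0$ and 2 in high dimension. Computability in dimensions one to five also remains open, as does the attainability of the factor 2 itself.

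## Appendix

### Proof of Lemma 5

**Computation Tables.** We may assume that $M$ has a one-way infinite tape and never moves off its left end. It starts in a non-halting state $q_0$ on a blank cell $\square$, followed by the binary input.

Let $\Gamma$ consist of the tape symbols, the state–symbol pairs, and two separators $\#$ and $\#'$. A symbol is *halting* if it contains a halting state.

Let $\Delta:\Gamma^3\to\Gamma\setminus\{\#'\}$ be the usual rule that gives the next content of a cell from that cell and its two neighbours. It treats $\#'$ as $\#$. A separator always becomes $\#$, and a head that moves onto a separator disappears.

A *first row* is a word in $\#\,(q_0,\square)\{0,1\}^*\square^+$. A first row $\gamma_0\cdots\gamma_{m-1}$ generates an infinite table by
$$
\gamma_m=\#',\qquad \gamma_{j+m}=\Delta(\gamma_{j-1},\gamma_j,\gamma_{j+1})\quad(j\ge1).
$$
The machine halts on some input if and only if some such table contains a halting symbol.

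**Transcripts.** A *transcript* is a sequence $(\gamma_j,\gamma'_j)_{0\le j\le J}$ over $\Gamma\times(\Gamma\cup\{\bot\})$ with two properties.

1. The word $\gamma_0\cdots\gamma_J$ consists of a first row, then $\#'$, then a word without $\#'$.
2. Some $\gamma_h$ is halting. For the least such $h$, we have $\gamma'_0=\#'$, $\gamma'_j=\Delta(\gamma_{j-1},\gamma_j,\gamma_{j+1})$ for $0<j<h$, and $\gamma'_j=\bot$ for $j\ge h$.

It is *$m$-consistent* if $j+m\le J$ and $\gamma_{j+m}=\gamma'_j$ whenever $\gamma'_j\ne\bot$.

In an $m$-consistent transcript we have $\gamma_m=\#'$, so $m$ is the length of the first row. By induction, $\gamma_0\cdots\gamma_h$ is a prefix of the table generated by that row. Hence $M$ halts on some input.

Conversely, suppose $M$ halts on some input within $T$ steps. Discard the unread part of the input and take a first row of length $m=O(T)$ that leaves enough space. The first $h+m+1=O(T^2)$ symbols of its table give an $m$-consistent transcript.

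A finite automaton recognizes the transcripts by remembering the last two pairs and a constant number of flags. So in polynomial time we can build a directed graph with the following properties:

- It has a source without incoming edges and a sink without outgoing edges.
- Every other vertex is labelled by a pair $(\gamma,\gamma')$.
- The walks from source to sink spell exactly the transcripts.

**Encoding in Two Bits.** Give the symbols of $\Gamma$ and the vertices pairwise distinct numbers $\iota(\cdot)\in\{1,\dots,N\}$. Put $K=2N+3$. For each vertex $v$, define a *block* $B_v\in\Sigma^K$ with positions $0,\dots,K-1$:

- The $b$-bit is 1 at positions $0$, $1$ and $2\iota(v)+1$.
- If $v$ has label $(\gamma,\gamma')$, the $b$-bit is also 1 at position $2\iota(\gamma)+1$.
- If moreover $\gamma'\ne\bot$, the $a$-bit is 1 at positions $0$, $1$ and $2\iota(\gamma')+1$.
- All other bits are 0.

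The blocks are distinct. Encode a walk from source to sink by concatenating its blocks and appending the letter $(0,1)$. In such an encoding, and in any concatenation of blocks, two consecutive $b$-bits equal 1 only at the start of a block.

Set $\pi=B_{\rm source}$ and $\pi'=B_{\rm sink}\,(0,1)$. Let $\mathcal P$ be the set of prefixes of $\pi'$ and of the words $B_vB_{v'}$ for edges $v\to v'$. Define
$$
\mathsf{Forb}=\{y\sigma\notin\mathcal P:\ y\in\mathcal P,\ 2\le|y|<2K,\ \sigma\in\Sigma\}.
$$
This set has polynomial size. We claim that the words in $\pi\Sigma^*\pi'$ without forbidden factors are exactly the encodings.

In an encoding, an occurrence of $y\in\mathcal P$ with $|y|\ge2$ begins at the start of a block. All its extensions within the encoding, up to length $2K$, lie in $\mathcal P$. So encodings have no forbidden factor.

Conversely, let $u\in\pi\Sigma^*\pi'$ have no forbidden factor. If $B_v$ occurs in $u$, induction on length shows that every factor of length at most $2K$ starting there lies in $\mathcal P$. Thus, if at least $K$ letters follow $B_v$, the next $K$ form the block of a successor of $v$.

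It follows that $u$ consists of the blocks of a walk from the source, followed by fewer than $K$ letters. The suffix $\pi'$ has length $K+1$, so its first two letters lie within these blocks. It must therefore begin at the start of a block. That block is $B_{\rm sink}$, and $u$ is an encoding.

Finally, consider condition (1) for an encoding. The block of $(\gamma_0,\#')$ has $a$-bits equal to 1 at positions 0 and 1. So (1) forces $\ell=Km$ for some integer $m$.

For such an $\ell$, condition (1) says the following. Whenever $\gamma'_j\ne\bot$, the block $m$ places later exists and has $b$-bit 1 at position $2\iota(\gamma'_j)+1$. This is exactly $m$-consistency. The length bound follows from the bound on transcripts. ∎

### Proof of Theorem 4

We transfer the pipes of Theorem 2 to a Euclidean space, and from there to an arbitrary normed space. Write $|\cdot|$ for the Euclidean norm, and let $Q=[-1,1]^6$.

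**A Euclidean Gap.** The polynomial
$$
\Pi(v,v')=\prod_{k=1}^6\big(4-(v_k-v'_k)^2\big)
$$
is nonnegative on $Q\times Q$. It vanishes there exactly when $\|v-v'\|_\infty=2$. Expand it as $\langle\phi(v),\psi(v')\rangle$, where $\phi$ and $\psi$ are vectors of integer polynomials. For a sufficiently large integer $\mu$, define on $Q$
$$
\begin{aligned}
H_1(v)&=\big(\phi(v),\ v,\ 0,\ \sqrt{\mu-|\phi(v)|^2-|v|^2},\ 0\big),\\
H_2(v)&=\big(\psi(v),\ 0,\ v,\ 0,\ \sqrt{\mu-|\psi(v)|^2-|v|^2}\big).
\end{aligned}
$$
Both maps take values on the sphere of radius $\sqrt\mu$ in a fixed space $\mathbb R^{d_1}$, and $\langle H_1(v),H_2(v')\rangle=\Pi(v,v')$. Let $P_i$ be the coordinate projection with $P_iH_i(v)=v$. Let $K_i=\operatorname{conv}H_i(Q)$.

For $X_i\in K_i$ we have $|X_i|^2\le\mu$ and $\langle X_1,X_2\rangle\ge0$. Hence $|X_1-X_2|\le\rho:=\sqrt{2\mu}$.

Equality requires both points to be on the sphere and orthogonal. By strict convexity of the ball, this forces $X_i=H_i(P_iX_i)$, and then $\|P_1X_1-P_2X_2\|_\infty=2$. By compactness, there is $\rho'\in[1,\rho)$ such that, for $X_i\in K_i$,
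$$
\|P_1X_1-P_2X_2\|_\infty\le1\quad\Longrightarrow\quad|X_1-X_2|\le\rho' .\tag{3}
$$
Fix $\varepsilon>0$ so small that
$$
\alpha_0:=\frac{\rho-4\varepsilon}{(1+\varepsilon)(\rho'+2\varepsilon)}>1 .
$$

**The New Pipes.** Choose an integer $\nu$ such that each $H_i$ changes by at most $\varepsilon$ over $L_\infty$-distance $2/\nu$. On the grid $G=Q\cap\nu^{-1}\mathbb Z^6$, obtain $H'_i$ from $H_i$ by replacing the square root with a rational within $\varepsilon$ of it. None of these choices depends on $M$.

Subdivide each step of $R_i$ into $\nu$ equal steps. Every sample is then a box $B$ with corners in $G$. Replace it by $\operatorname{conv}H'_i(B\cap G)$. This gives a PPR $R'_i$ with $P_iR'_i(t)=R_i(t)$. Each point of $R'_i(t)$ is within $\varepsilon$ of a point of $K_i$ with the same projection.

Suppose $M$ halts on no input. Any traces of $R'_1$ and $R'_2$ project to traces of $R_1$ and $R_2$, which have an agreeing coupling by Proposition 1. By (3), along that coupling the Euclidean distance between the original traces is at most $\rho'+2\varepsilon$.

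Suppose $M$ halts on some input, and let $f,g$ be canonical traces. Subdivide each of their edges into $\nu$ equal parts, apply $H'_1$ and $H'_2$ to the respective vertices, and interpolate linearly.

The resulting traces lie in $R'_1$ and $R'_2$. On the stationary step, all their vertices lie in one fixed convex sample. On the other steps, their vertices occur at sample times and lie in the corresponding samples.

These traces are uniformly within $2\varepsilon$ of $H_1\circ f$ and $H_2\circ g$. By Proposition 2, every retiming matches two points of $f$ and $g$ at which $\Pi=0$. It therefore matches two points of the new traces at Euclidean distance at least $\rho-4\varepsilon$.

**Arbitrary Norms.** Dvoretzky's theorem [7] states that, for given $d_1$ and $\varepsilon$, there is $d_0$ with the following property. Every normed space of finite dimension $d\ge d_0$ admits a linear map $A$ from $\mathbb R^{d_1}$ into it with
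$$
|X|\le\|AX\|\le(1+\varepsilon)|X|\qquad\text{for all }X .
$$
By starting with $\varepsilon/2$, and then rescaling and perturbing slightly, we may take $A$ to be rational. For a fixed norm, $A$ is a fixed matrix, so the PPRs $AR'_1$ and $AR'_2$ are computable from $M$.

If $M$ halts on some input, their variation distance is at least $\rho-4\varepsilon$. Otherwise it is at most $(1+\varepsilon)(\rho'+2\varepsilon)$, because timing discrepancies are at most $1\le\rho'$. An approximation within any factor below $\alpha_0$ would distinguish the two cases. ∎
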